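# A $\Theta(1/(T\log T))$ rate for heavy ball with bounded steps

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can heavy ball converge when long steps are forbidden? Consider deterministic predetermined schedules with steps in $[0,B/L]$ and momenta in $[0,1)$, started at rest within distance $R$ of a minimizer. We show that their optimal worst-case last-iterate error on convex $L$-smooth functions is $\Theta\big(LR^2/[T(B+\log T)]\big)$. The constants are absolute throughout $T^{-1/4}\le B\le T^{p-1}$, where $p=\log_2(1+\sqrt2)$. In particular, momentum with steps at most $1/L$ beats the $1/T$ rate by exactly one logarithm. The logarithm has a local origin: $N$ frictionless updates can carry step mass $\Theta(\log N)$ without amplifying velocity, whereas the Huber-chain test behind the known $T^{-3/2}$ lower bound permits $\Theta(\sqrt N)$. Our lower bound chains collisions with convex walls. Our upper bound replaces a gradient step of size $w$ by $O(w/\log w)$ short momentum steps.

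## 1 Main result

A schedule $(\eta_t,\beta_t)_{0\le t<T}$ generates the iterates

$$x_{-1}=x_0,\qquad x_{t+1}=x_t-\eta_t\nabla f(x_t)+\beta_t(x_t-x_{t-1}).$$

Let $\mathcal R$ be the supremum of $f(x_T)-f(x_\star)$ over all dimensions, all convex $L$-smooth $f$ with a minimizer $x_\star$, and all $\|x_0-x_\star\|\le R$. Let $\mathcal E_T(B)$ be the infimum of $\mathcal R$ over deterministic predetermined schedules with $0\le\eta_t\le B/L$ and $0\le\beta_t<1$. Put $p=\log_2(1+\sqrt2)\approx1.2716$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, whenever $T\ge2$ and $T^{-1/4}\le B\le T^{p-1}$,*

$$\frac{cLR^2}{T(B+\log T)}\le\mathcal E_T(B)\le\frac{CLR^2}{T(B+\log T)}.\tag{1}$$

*Moreover, a single infinite schedule with $0\le\eta_t\le1/L$ and $\beta_t\in\{0,1\}$ has $\mathcal R\le CLR^2/(T\log T)$ at every $T\ge2$.*

For a fixed cap, the best earlier bounds we know of are $\Omega(T^{-3/2})$ from [1], which refines Ma and Zhang [2], and $O(1/T)$ from [3]. The $o(1/T)$ result of [4] is not uniform over objectives. Theorem 1 improves both sides and closes the gap. The logarithmic gain requires momentum, since gradient descent with a fixed cap has error $\Omega(1/T)$.

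At the top of the range, (1) is the silver rate $T^{-p}$ of [5], which is optimal for gradient descent [6]. The silver schedule uses steps of order $T^p$. For heavy ball, steps of order $T^{p-1}$ are necessary and sufficient to reach that rate. We do not determine $\mathcal E_T(B)$ outside the stated range. Adaptive schedules, random schedules, and momenta above one are also excluded; the $O(T^{-3/2})$ rate of [7] uses the last two.

The question comes from the local estimate of [1]. Its admissible step mass $\Theta(\sqrt N)$ is sharp for saturated Huber links, and we ask how much of it survives against arbitrary convex links. Section 2 shows that only $\Theta(\log N)$ does. Sections 3 and 4 pass to the full horizon, following the local-to-global plan of [1, 2]. For constant parameters, convex objectives that feed energy to heavy ball already appear in the cycles of [8, 9]; here the parameters are arbitrary. Sections 5 and 6 show that a schedule can exploit the surviving logarithm, by inserting a new long-step lemma into the recursive gluing of [5, 10, 11].

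By scaling we take $L=R=1$. The absolute constants $c,C$ may change between lines.

## 2 A sharp logarithmic bound for admissible windows

A *window* consists of nodes $\tau_1<\dots<\tau_N$ with consecutive gaps in $[1/2,1]$, and a weight $a_t\ge0$ at each node $t$. A *wall* is a nondecreasing $\frac12$-Lipschitz function $\gamma$ that vanishes on $(-\infty,0]$. A *bounce* is a continuous piecewise linear function $r:\mathbb R\to\mathbb R$ with two properties:

- For some wall $\gamma$, its slope jumps by $-a_t\gamma(r(t))$ at each node $t$ and changes nowhere else.
- Its *span* $\{r>0\}$ is a nonempty subinterval of $[\tau_1,\tau_N]$.

The *gain* $\Gamma$ of a bounce is its exit speed divided by its entry speed. For $\Lambda\ge1$, a window is $\Lambda$-*admissible* if every family of bounces with disjoint spans has $\prod_i\Gamma_i\le\Lambda$.

**Theorem 2.** *Every $\Lambda$-admissible window satisfies*

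$$\sum_{1<i<N}\log(1+a_{\tau_i})\le C\log(2N\Lambda).\tag{2}$$

*The window $\tau_i=i$, $a_i=1/(2i)$ is $1$-admissible, so the order $\log N$ is attained.*

The proof starts from the bounces of a linear oscillator, whose average squared gains telescope. We then raise the wall at depths that are sampled only on the way out. This adds a gain proportional to the local weight.

### 2.1 Large weights and oscillator cells

Write $\mathcal L=\log(2N\Lambda)$. Call an interior node $t$ *large* if $a_t\ge24$. Entering the wall $r_+/2$ at time $t-1/4$ gives a bounce of gain $a_t/8-1\ge2$ that ends by $t+1/8$. These spans are disjoint, so

$$\sum_{t\text{ large}}\log(1+a_t)\le5\sum_{t\text{ large}}\log(a_t/8-1)\le5\log\Lambda.$$

In particular, there are $O(\mathcal L)$ large nodes. It remains to bound the total weight of the other interior nodes by $O(\mathcal L)$.

Let $\delta\le1/100$ be a small absolute constant, to be fixed below. Set $\mu=\delta^2/18$ and $\nu=\mu\sum_ta_t\mathbf 1_t$, where $\mathbf 1_t$ is the unit point mass at $t$. Consider the continuous piecewise linear solutions of

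$$y''=-y\,\nu.$$

We use some classical Sturm–Liouville facts. If a solution is positive on $(s,s')$, then

$$\nu([t_1,t_2])\le\frac1{t_1-s}+\frac1{s'-t_2}\qquad(s<t_1\le t_2<s').\tag{3}$$

Indeed, $y'/y$ drops by $\nu(\{t\})$ at a node $t$ and is nonincreasing between nodes. Concavity confines it to $[-1/(s'-t),\,1/(t-s)]$. If $s,s'$ are consecutive zeros, the total slope change $\int_s^{s'} y\,d\nu$ is at least $4\max y/(s'-s)$. This gives Lyapunov's inequality

$$(s'-s)\,\nu((s,s'))\ge4.\tag{4}$$

Choose solutions $P,Q$ with $PQ'-P'Q=1$. Write $P+iQ=\kappa e^{i\theta}$, so that $\kappa>0$ and $\theta'=\kappa^{-2}$. The solution that vanishes at $b$ with slope $-1$ is

$$y_b(t)=Q(b)P(t)-P(b)Q(t)=\kappa(b)\kappa(t)\sin(\theta(b)-\theta(t)).$$

Let $\tau_1=s_0<\dots<s_J\le\tau_N$ be the zeros of $y_{\tau_1}$ in the window. Define *cells* $I_j=(s_{j-1},s_j]$ of lengths $k_j$.

For $b\in I_{j+1}$, the preceding zero $A(b)$ of $y_b$ lies in $I_j$ and satisfies $\theta(A(b))=\theta(b)-\pi$. The arc of $y_b$ on $[A(b),b]$, extended linearly, is a bounce for the wall $\mu r_+$. Its gain $\Gamma_0(b)$ satisfies

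$$\Gamma_0(b)=\frac1{y_b'(A(b))}=\frac{\kappa(A(b))}{\kappa(b)},\qquad A'=\Gamma_0^2,\qquad\int_{I_{j+1}}\Gamma_0(b)^2\,db=k_j.\tag{5}$$

For $1\le j<J$, let $M_j$ be the supremum of $1$ and the squared gains of all bounces with span in $[s_{j-1},s_{j+1}]$. Separating odd and even $j$ gives $\prod_jM_j\le\Lambda^4$. Since $k_1\ge1/2$ and $k_J\le N$, (5) and telescoping give

$$X_j:=\log\frac{M_jk_{j+1}}{k_j}\ge0,\qquad\sum_jX_j\le4\mathcal L.\tag{6}$$

Call $j$ *regular* if $M_j\le2$ and $X_j\le\log2$. All but $O(\mathcal L)$ indices are regular. A regular index has $k_{j+1}/k_j\in[1/2,2]$ and $A'\le2$ on $I_{j+1}$.

Call the cell $I_j$ *quiet* if $3\le j\le J-2$, the indices $j-2,\dots,j+1$ are regular, and $k_j\ge1/\delta$. A cell shorter than $1/\delta$ has at most $3/\delta$ nodes. By (4), one of them has weight at least $4\delta^2/(3\mu)=24$ and is large. Hence only $O(\mathcal L)$ cells fail to be quiet.

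In any cell, the nodes at distance at least one from both ends have total weight at most $2/\mu$, by (3). At most four nodes remain. The same holds for the leftover interval $(s_J,\tau_N]$. Thus the non-large interior nodes outside quiet cells have total weight $O(\mathcal L)$. By (6), it suffices to prove

$$\nu(I_j)\le\frac C\delta\,(X_{j-1}+X_j)\qquad\text{for every quiet cell }I_j.\tag{7}$$

The constants in the next two subsections do not depend on $\delta$.

### 2.2 Isolated nodes in a quiet cell

Fix a quiet cell $I_j$. Put $k=k_j$ and $U=[s_{j-2},s_{j+1}]$, so that $|U|\le5k$.

Let $b\in I_{i+1}$ with $j-2\le i\le j+1$. From $A(b)\le s_i$ and $A(b)-s_{i-1}\le2(b-s_i)$ we obtain

$$b-A(b)\ge\max\{b-s_i,\ k_i-(b-s_i)\}\ge k_i/2\ge k/8.$$

For $x\in U$, take $b=x+k/16$. Then (3) gives $\nu([x-k/32,x+k/32])\le64/k$. Consequently,

$$\nu(U)\le C/k.\tag{8}$$

For any solution, $|y|/k+|y'|$ changes by a factor of at most $1+\ell/k$ across a gap of length $\ell$. Across a node $t$, the factor is at most $1+k\nu(\{t\})$. Both bounds hold in either direction. By (8), this quantity varies by a bounded factor on $U$.

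In particular, $|y_b'|\le C$ on $U$ for $b\in U$. Using (8) again, within distance $h$ of a zero of $y_b$ in $U$, its slope differs from the slope at that zero by $O(h/k)$.

Now let $b\in I_j\cup I_{j+1}$. The entry slope $1/\Gamma_0(b)$ lies in $[1/\sqrt2,C]$. For small $\delta$, therefore,

$$-1.1\le y_b'\le-0.9\ \text{ on }[b-4\delta k,b],\qquad y_b'\ge0.6\ \text{ on }[A(b),A(b)+6\delta k].\tag{9}$$

When $b$ is not a node, $z_b=\partial_by_b$ is the solution with $z_b(b)=1$ and $z_b'(b)=0$. Hence $|z_b'|\le C/k$ on $U$. Constancy of the Wronskian gives $z_b(A(b))=-\Gamma_0(b)<0$. Thus, for $s,t\in U$,

$$\partial_b\big(y_b(t)-y_b(s)\big)\ge1-\frac{C(|t-b|+|s-A(b)|)}k.\tag{10}$$

Set $\zeta=1/400$. For a node $t\in I_j$, let $\mathcal B_t=[t+\delta k,t+2\delta k]$, which lies in $I_j\cup I_{j+1}$. Say that $t$ is *isolated at $b$* if $b\in\mathcal B_t$ and

$$|y_b(s)-y_b(t)|\ge2\zeta\quad\text{for every node }s\ne t\text{ in }(A(b),b).$$

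We claim that $t$ is isolated on at least half of $\mathcal B_t$.

For $b\in\mathcal B_t$, (9) gives $y_b(t)\le2.2\delta k$. Other nodes in $[b-4\delta k,b]$ differ from this depth by at least $0.45$. On $[A(b)+6\delta k,\,b-4\delta k]$, concavity and (9) give $y_b\ge3.6\delta k$, and we have $\delta k\ge1$. So a node that violates isolation must lie in $[A(b),A(b)+6\delta k]$.

Since $A'\le2$, these intervals stay inside one interval of length $8\delta k$ as $b$ ranges over $\mathcal B_t$. That interval contains at most $17\delta k$ nodes. For each of them, the derivative in (10) is at least $1/2$ on $\mathcal B_t$ when $\delta$ is small. Each node therefore violates isolation on a set of measure at most $8\zeta$. Since $136\zeta<1/2$, the claim follows.

Let $\mathcal T(b)$ be the set of nodes of $I_j$ that are isolated at $b$. Summing the claim with weights $\nu(\{t\})$ gives

$$\int_{I_j\cup I_{j+1}}\nu(\mathcal T(b))\,db\ge\frac{\delta k}2\,\nu(I_j).\tag{11}$$

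### 2.3 A wall that pushes harder on the way out

Fix $b\in I_j\cup I_{j+1}$ and write $\mathcal T=\mathcal T(b)$. On $[A(b),b]$, define

$$\tilde y=y_b-E,\qquad E(\tau)=-\zeta\sum_{t\in\mathcal T,\ t<\tau}\nu(\{t\})\,y_t(\tau).$$

The slope of $\tilde y$ jumps by $-\mu a_s(\tilde y(s)+\zeta)$ at nodes $s\in\mathcal T$, and by $-\mu a_s\tilde y(s)$ at the other nodes. Each $-y_t$ has slope $1+O(\delta)$ on $[t,b]$. By (8), a sufficiently small $\delta$, now fixed, ensures

$$0\le E\le\zeta,\qquad E'\ge0,\qquad E'(b-)\ge\tfrac\zeta2\,\nu(\mathcal T).$$

Together with (9), this shows that $\tilde y$ is positive up to a unique zero $\tilde b\in(b-\delta k,b]$. On $[\tilde b,b]$ it is nonpositive and unforced, hence convex. Its speed at $\tilde b$ is therefore at least $-\tilde y'(b-)\ge1+\frac\zeta2\nu(\mathcal T)$.

These forces come from the static wall

$$\gamma(r)=\mu r_++\mu\max_{t\in\mathcal T}\big(\zeta-|r-\tilde y(t)|\big)_+,$$

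where an empty maximum is zero. The maximum is $1$-Lipschitz. It is supported in $r>0$, because $\tilde y(t)\ge0.9-\zeta$ on $\mathcal T$. Thus $\gamma$ has slopes in $[0,2\mu]$ and is indeed a wall.

At a node of $\mathcal T$, the maximum equals $\zeta$. At any other node $s$ of the span it vanishes, since isolation and $0\le E\le\zeta$ give $|\tilde y(s)-\tilde y(t)|\ge\zeta$ for all $t\in\mathcal T$. So the positive arc of $\tilde y$ defines a bounce, and its gain satisfies

$$\Gamma^2\ge\Gamma_0(b)^2\big(1+\zeta\nu(\mathcal T(b))\big)\ge\Gamma_0(b)^2+c\,\nu(\mathcal T(b)).$$

For $i\in\{j-1,j\}$, integrate over $I_{i+1}$ and use (5):

$$M_ik_{i+1}\ge k_i+c\int_{I_{i+1}}\nu(\mathcal T(b))\,db.$$

Regularity gives $M_ik_{i+1}-k_i=k_i(e^{X_i}-1)\le4kX_i$. Adding the two inequalities and applying (11) proves (7), and hence (2).

For the last assertion of Theorem 2, note that $a_i=1/(2i)$ satisfies $a_{i+1}\le a_i-a_i^2$. Given a bounce, put $v_i=r(i)-r(i-1)$ and $\psi_i=\int_0^{r(i)}\gamma$. Convexity gives $\gamma(r(i))v_i\ge\psi_i-\psi_{i-1}$, and smoothness gives $\gamma(r(i))^2\le2\psi_i$. Therefore

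$$v_{i+1}^2-v_i^2\le2a_i\psi_{i-1}-2a_{i+1}\psi_i.$$

The right side sums to zero, so every gain is at most one. $\square$

The extremal sequence $\sqrt i-\sqrt{i-1}$ of [1] passes the Huber test with budget one. By Theorem 2, it nevertheless admits bounces of total gain $e^{\Omega(\sqrt N)}$.

## 3 Momentum blocks and static collision chains

We use the memories, terminal weights, and retentions of [2]:

$$m_t=\sum_{u=t}^{T-1}\prod_{v=t+1}^u\beta_v,\qquad h_t=m_t\eta_t,\qquad H=\sum_th_t,\qquad\rho_{s,t}=\frac{m_t}{m_s}\prod_{v=s+1}^t\beta_v.$$

Here $1\le m_t\le T$, and $h_t$ is the coefficient of $-\nabla f(x_t)$ in $x_T$. The next lemma is a variant of the retention partitions in [1, 2].

**Lemma 1 (Momentum blocks).** *The updates can be split into consecutive blocks $\mathcal I_j$ such that, in each block, the momenta after the first have product at least $1/2$. The numbers $d_j=\max_{t\in\mathcal I_j}m_t$ satisfy $\sum_jd_j\le3T$.*

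*Proof.* Working from the left, extend each block as far as possible. For $t\in\mathcal I_j$ and $u\in\mathcal I_{j+i}$ with $i\ge1$, maximality gives $\prod_{v=t+1}^u\beta_v\le2^{1-i}$. Hence $d_j\le|\mathcal I_j|+\sum_{i\ge1}2^{1-i}|\mathcal I_{j+i}|$. Now sum over $j$. $\square$

The walls of Section 2 are sensitive to the exact trajectory. We therefore chain them so that each collision leaves the incoming coordinate at rest.

**Lemma 2 (Collision chain).** *If all $\eta_t\le T$ and $\mathcal R\le1$, then every block satisfies*

$$\sum_{t\in\mathcal I_j}\log(1+\eta_t)\le C\log T.\tag{12}$$

*Proof.* Let $t_+$ be the last index of the block, and let $t_0$ be the first index at which its accumulated step mass reaches $4$. The claim is immediate if $t_0$ does not exist or $t_+\le t_0+2$.

Otherwise put $\pi_t=\prod_{v=t_0+1}^t\beta_v\in[1/2,1]$. Form a window with nodes $\tau_t$ for $t_0<t\le t_+$, gaps $\tau_{t+1}-\tau_t=\pi_t$, and weights $\eta_t/\pi_t\ge\eta_t$. In this time variable the trajectory has slope $(x_{t+1}-x_t)/\pi_t$ after $\tau_t$. The slope jumps by $-(\eta_t/\pi_t)\nabla f(x_t)$ at $\tau_t$.

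Take bounces with disjoint spans and gains $\Gamma_1,\dots,\Gamma_q$, in chronological order. Define the Huber function $\phi_\lambda$ by $\phi_\lambda(0)=0$ and $\phi_\lambda'(z)=\min\{z_+/2,\lambda\}$. Starting from the origin of $\mathbb R^{q+1}$, we use

$$f(\xi)=\phi_\lambda(c_0-\xi_1)+\sum_{i=1}^q\psi_i(\xi_i\cos\vartheta_i-\xi_{i+1}\sin\vartheta_i-c_i)+\phi_{\lambda'}(\xi_{q+1}-c_{q+1}),$$

where $\psi_i(0)=0$ and $\psi_i'$ is a wall. Each term is nonnegative, convex, and $\frac12$-smooth. Alternate terms involve disjoint coordinates, so $f$ is $1$-smooth. We choose the parameters while describing the trajectory through query $t_+$.

*Launch.* Set $\lambda=1/(1+H)$. Under the constant force $\lambda$, the first coordinate is nondecreasing, and its velocity after update $t_0$ is $u_1\ge2\lambda$. Let $c_0\le\lambda H<1$ be its position at query $t_0+1$. The first term then exerts exactly this force through query $t_0$, and no force once $\xi_1\ge c_0$.

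*Collisions.* Suppose that, when span $i$ begins, $\xi_i$ has slope $u_i>0$ and $\xi_{i+1}$ rests at zero. Choose $\vartheta_i\in(0,\pi/2)$ with $\cos^2\vartheta_i=1/(1+\Gamma_i)$. Choose $c_i\ge0$ so that the argument of $\psi_i$ vanishes at the entry time.

Replacing a bounce and its wall $(r,\gamma)$ by $(sr,s\gamma(\cdot/s))$, with $s>0$, preserves the span, the gain, and the Lipschitz constant. Rescale bounce $i$ to entry speed $u_i\cos\vartheta_i$, and let $\psi_i'$ be its wall. The argument of $\psi_i$ then follows this bounce, and the total impulse is $(1+\Gamma_i)u_i\cos\vartheta_i$. Hence the slope of $\xi_i$ decreases to exactly zero, while that of $\xi_{i+1}$ increases to

$$u_{i+1}=(1+\Gamma_i)u_i\cos\vartheta_i\sin\vartheta_i=\sqrt{\Gamma_i}\,u_i.$$

All coordinates are nondecreasing. Link $i$ is inactive before its span because $\xi_i$ is then at most its entry value. It is inactive afterwards because $\xi_i$ is then constant. So the described trajectory is the actual one.

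*Terminal penalty.* As in [2], let $c_{q+1}$ be the position of $\xi_{q+1}$ at query $t_+$. This leaves the trajectory so far unchanged. The velocity of $\xi_{q+1}$ after update $t_+$ is at least $v=\lambda\sqrt{\Gamma_1\cdots\Gamma_q}$. Later, the preceding term can only push it forward, and the last term brakes it with force at most $\lambda'$. Its final position is therefore at least $c_{q+1}+v-\lambda'H$.

Use $\phi_{\lambda'}(z)\ge\lambda'z-\lambda'^2$ with $\lambda'=v/(2(1+H))$ to obtain

$$f(x_T)\ge\frac{v^2}{4(1+H)}=\frac{\Gamma_1\cdots\Gamma_q}{4(1+H)^3}.$$

The function vanishes at $(c_0,0,\dots,0)$, which is within distance one of the start. Since $\mathcal R\le1$ and $H\le T^3$, the window is $4(1+T^3)^3$-admissible. Theorem 2 now bounds the contribution of its interior nodes. The indices before $t_0$ contribute less than $4$, and each of $t_0,t_0+1,t_+$ contributes at most $\log(1+T)$. $\square$

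## 4 Large steps and the lower bound

We need the Huber path bound of [2, Lemmas 3.1 and A.1], in the form with waits described in [1, Section 3 and (21)]. For any $0\le t_1\le u_2<t_2\le\dots\le u_k<t_k<T$,

$$\mathcal R\ge\frac{\Pi^2}{4(1+H)},\qquad\Pi=\frac{h_{t_1}}{2(2+\sum_{t<t_1}h_t)}\prod_{i=2}^k\frac{\rho_{t_{i-1},u_i}\,h_{t_i}}{2(2m_{u_i}+\sum_{u_i<t<t_i}h_t)}.\tag{13}$$

The empty path gives the same bound with $\Pi=1$.

Let $B\le T$ and $Y=B+\log T$. We prove $\mathcal R\ge c/(TY)$, and may assume $\mathcal R\le1$.

For $\eta<16$ we have $\eta\le6\log(1+\eta)$. By Lemmas 1 and 2, such steps contribute at most $CT\log T$ to $H$. If $B<16$, the empty path finishes the proof. Assume from now on that $B\ge16$. Then (12) gives

$$\sum_{t\in\mathcal I_j}\eta_t\le CB\log T\le CY^2,\qquad H\le CTY^2.\tag{14}$$

Sort the steps $\eta_t\ge16$ into *groups* according to their block and their *scale*, the power of two $d$ with $d\le m_t<2d$. The scales of all nonempty groups sum to at most $2\sum_jd_j\le6T$. Call a group *heavy* if its steps sum to more than $KY$, where $K$ is a large absolute constant.

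The other groups contribute at most $12KTY$ to $H$. If heavy groups contribute at most $H/2$, then $H\le CTY$, and the empty path again suffices.

Otherwise, some scale $d$ receives at least $H/(2+2\log_2T)$ from its $q\ge1$ heavy groups. By (14),

$$H\le CqdY^3.\tag{15}$$

Apply (13) to all the steps of these $q$ groups. Take $u_i=t_{i-1}$ when $t_i$ begins a new group, and $u_i=t_i-1$ otherwise. In the second case the corresponding factor of $\Pi$ equals

$$\frac{\eta_{t_i}}4\cdot\frac{m_{t_i}}{m_{t_{i-1}}}\prod_{t_{i-1}<v<t_i}\beta_v.$$

Within a group, the memory ratios multiply to at least $1/2$, and so do the momenta. A group $\mathcal G$ therefore contributes at least

$$\frac d{2(4d+H_{\mathcal G})}\prod_{t\in\mathcal G}\frac{\eta_t}4$$

to $\Pi$. Here $H_{\mathcal G}$ is the sum of $h_t$ between $\mathcal G$ and the preceding selected group, or the start. In particular, $\sum_{\mathcal G}H_{\mathcal G}\le H$.

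For $16\le\eta\le Y$, monotonicity of $(\log x)/x$ gives

$$\log(\eta/4)\ge\tfrac12\log\eta\ge\frac{\eta\log Y}{2Y}.$$

Each heavy group thus has $\prod(\eta_t/4)\ge Y^{K/2}$. The arithmetic–geometric mean inequality and (15) yield

$$\Pi\ge\left(\frac{d\,Y^{K/2}}{2(4d+H/q)}\right)^q\ge\big(cY^{K/2-3}\big)^q\ge Y$$

for $K$ large enough. Then (13) and (14) give $\mathcal R\ge c/T$. This proves the lower bound in (1).

## 5 Harmonic bursts as long steps

For now we allow momenta in $[0,1]$. A *word* is a finite schedule whose first momentum is zero. Its endpoint $y$ then depends only on $f$ and its starting point $x$.

Call a word a *$w$-jump* if, for every convex $1$-smooth $f$ and all $x,u$,

$$\|y-u\|^2\le\|x-u\|^2+2w\big(f(u)-f(x)\big)+w^2\|\nabla f(x)\|^2.\tag{16}$$

By convexity, a gradient step of size $w$ is a $w$-jump. Under the cap $B$ it can be reproduced in $n=\lceil w/B\rceil$ updates: take one step of size $w/n$, then *coast* with $\eta=0$ and $\beta=1$. For bounded $B$ and large $w$, it is faster to keep adding gradients on the way.

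**Lemma 3 (Harmonic burst).** *Let $\eta_0,\dots,\eta_{n-1}\in[0,1]$ satisfy $\eta_{t+1}\le\eta_t-\eta_t^2$. Take $\beta_0=0$ and all later momenta equal to one. This word is a $w$-jump with*

$$w=\sum_{t<n}(n-t)\eta_t.$$

*All its iterates lie within $w\|\nabla f(x_0)\|$ of $x_0$.*

*Proof.* Write $g_t=\nabla f(x_t)$, $G=\|g_0\|$, $v_t=x_t-x_{t-1}$ with $v_0=0$, and $\sigma_t=\sum_{s<t}\eta_s$. We first show that the ball never moves faster than it would on a linear function:

$$\|v_t\|\le\sigma_tG.\tag{17}$$

Put $e_s=g_s-g_0$ and $D_s=f(x_s)-f(x_0)-\langle g_0,x_s-x_0\rangle$, with $D_{-1}=0$. Convexity and smoothness give

$$\langle e_s,v_s\rangle\ge D_s-D_{s-1},\qquad\|e_s\|^2\le2D_s.$$

Assume (17) up to time $t$. For $s\le t$, expanding $v_{s+1}=v_s-\eta_sg_0-\eta_se_s$ gives

$$\|v_{s+1}\|^2-\|v_s\|^2\le(\sigma_{s+1}^2-\sigma_s^2)G^2+2\eta_sD_{s-1}-2(\eta_s-\eta_s^2)D_s+2\eta_s^2\langle e_s,g_0\rangle.$$

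By the hypothesis on the steps, the $D$-terms have nonpositive sum over $s\le t$. To handle the last term, set

$$q_s=\sum_{i<s}\eta_i\langle e_i,g_0\rangle=\langle-v_s-\sigma_sg_0,g_0\rangle\le G(\|v_s\|-\sigma_sG).$$

We have $q_s\le0$ for $s\le t$, and the steps are nonincreasing. Summation by parts gives $\sum_{s\le t}\eta_s(q_{s+1}-q_s)\le\eta_tq_{t+1}$. Hence

$$\|v_{t+1}\|^2-\sigma_{t+1}^2G^2\le2\eta_tG\big(\|v_{t+1}\|-\sigma_{t+1}G\big).$$

If $\|v_{t+1}\|>\sigma_{t+1}G$, division would give $\|v_{t+1}\|+\sigma_{t+1}G\le2\eta_tG\le2\sigma_{t+1}G$, a contradiction. This proves (17).

Let $S_t=\sum_{i\le t}\sigma_i$, with $S_{-1}=0$. Then $\|x_t-x_0\|\le S_tG$ and $S_n=w$. Write $\Delta^2$ for the centered second difference in $t$. Two uses of convexity, followed by (17), give

$$\begin{aligned}
\Delta^2\|x_t-u\|^2&=2\eta_t\langle g_t,u-x_t\rangle+\|v_{t+1}\|^2+\|v_t\|^2\\
&\le2\eta_t\big(f(u)-f(x_0)\big)+G^2\big(2\eta_tS_t+\sigma_{t+1}^2+\sigma_t^2\big)\\
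&=2\eta_t\big(f(u)-f(x_0)\big)+G^2\Delta^2(S_t^2).
\end{aligned}$$

Multiplying by $n-t$ and summing over $t<n$ gives (16). $\square$

Put $\alpha=\min\{B,1\}$. For each $s\in[0,1]$, the steps

$$\eta_t=\frac{s\alpha}{2(1+\alpha t)}$$

respect the cap and satisfy the hypothesis of Lemma 3. At $s=1$, the terms with $t\le n/2$ show that the jump has size at least $\frac n4\log(1+\alpha n/2)$. This is at least $V$ when

$$n=n(V):=\left\lceil8\sqrt{V/\alpha}+\frac{8V}{\log(2+\alpha V)}\right\rceil.\tag{18}$$

To check this, put $z=\alpha V$. Use $\log(1+\sqrt z)\ge\sqrt z/2$ for $z\le1$, and $\log(1+\sqrt z)\ge\frac12\log(2+z)$ for $z\ge1$. Adjusting $s$ then gives a $w$-jump of length $n(V)$ for every $w\le V$.

## 6 Gluing and proof of the theorem

Call a word a *$V$-flow* if, for every convex $1$-smooth $f$ and all $x,u$,

$$2V\big(f(y)-f(u)\big)+V^2\|\nabla f(y)\|^2+\|y-u\|^2\le\|x-u\|^2.\tag{19}$$

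Taking $u=x_\star$ shows that a $V$-flow has error at most $1/(2V)$.

One gradient step of size $\alpha\le1$ is an $\alpha$-flow. To see this, add $2\alpha$ times the inequalities

$$f(x)-f(u)\le\langle\nabla f(x),x-u\rangle,\qquad f(y)-f(x)\le\langle\nabla f(y),y-x\rangle-\tfrac12\|\nabla f(y)-\nabla f(x)\|^2.$$

The result is (19) with slack $(\alpha-\alpha^2)\|\nabla f(y)-\nabla f(x)\|^2$.

The next lemma is a version of the concatenation rules in [5, 10, 11]. It uses the middle step only through (16), so that step may be a burst.

**Lemma 4 (Gluing).** *Let $V_1,V_2,w>0$ and $V=V_1+V_2+w$ satisfy $wV=V_1V_2$. A $V_1$-flow, followed by a $w$-jump and a $V_2$-flow, is a $V$-flow.*

*Proof.* Let $x$ be the endpoint of the first flow, $G=\|\nabla f(x)\|$, and $y$ the final point. The jump and the second flow give, for all $u$,

$$2V_2\big(f(y)-f(u)\big)+2w\big(f(x)-f(u)\big)+V_2^2\|\nabla f(y)\|^2+\|y-u\|^2\le\|x-u\|^2+w^2G^2.\tag{20}$$

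Adding the cases $u=x$ and $u=y$ gives

$$2(V_2-w)\big(f(y)-f(x)\big)+2V_2^2\|\nabla f(y)\|^2\le2w^2G^2.\tag{21}$$

The relation $wV=V_1V_2$ implies $V_2-w=V_2^2(V+V_1)/V^2>0$. Hence $\lambda=(V_1+w)/(V_2-w)$ is positive and satisfies

$$1+2\lambda=V^2/V_2^2=V_1^2/w^2.$$

Add (20), $\lambda$ times (21), and (19) for the first flow. The terms in $f(x)$, $G^2$, and $\|x-u\|^2$ cancel, leaving (19) for $V$. $\square$

### 6.1 A prescribed horizon

Let $\mathcal W_0$ be one step of size $\alpha$, and put $V_k=\alpha2^{pk}$. Form $\mathcal W_{k+1}$ from two copies of $\mathcal W_k$ separated by a $(\sqrt2-1)V_k$-jump. By Lemma 4, $\mathcal W_k$ is a $V_k$-flow. Denote its length by $\ell_k$.

First implement every jump by a burst. Then $\ell_{k+1}=2\ell_k+n(V_k)$, and (18) gives

$$\ell_k\le2^k+C\sum_{i<k}2^{k-i}\left(2^{pi/2}+\frac{V_i}{\log(2+\alpha V_i)}\right)\le C\left(2^k+\frac{V_k}{\log(2+\alpha V_k)}\right).\tag{22}$$

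Here we used $1<p<2$ and $\log(2+\alpha V_k)\le(1+2(k-i))\log(2+\alpha V_i)$.

Choose $k$ maximal with $\ell_k\le T$, and fill the remaining updates with $\eta=\beta=0$. Applying (22) to $\ell_{k+1}>T$ yields

$$V_k\ge c\min\{\alpha T^p,\ T\log(2+\alpha T)\}\ge cT\log T,$$

because $\alpha\ge T^{-1/4}$ and $p>5/4$.

If $B\ge1$, we may instead implement every jump by coasting. Then $\ell_k\le C(2^k+V_k/B)$, and the maximal $k$ has

$$V_k\ge c\min\{T^p,BT\}=cBT.$$

The better of the two schedules has error at most $C/[T(B+\log T)]$.

These schedules use momentum one. For fixed $T$ and $B$, induction on the recurrence shows that the iterates stay within bounded distance of $x_\star$ and are Lipschitz in the schedule, uniformly over all normalized instances. Thus $\mathcal R$ is continuous on the closed parameter box, and requiring $\beta_t<1$ does not change its infimum. This completes the proof of (1).

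### 6.2 All horizons at once

Take $\alpha=1$ and use bursts. As in the anytime construction of [12], we append words of slowly growing size.

Begin with $\mathcal W_0$, a flow of size $U_0=1$. Given a flow of size $U_i$, choose the largest $k$ with $V_k\le U_i^{1/4}$. Append the jump prescribed by Lemma 4, whose size is less than $V_k$, and then $\mathcal W_k$. The new flow has size $U_{i+1}\in[U_i+V_k,\,3U_i]$.

By (18) and (22), the appended piece has length at most $C(U_{i+1}-U_i)/\log(2+U_{i+1})$. Comparison with $\int du/\log(2+u)$ bounds the total length by $CU_i/\log(2+U_i)$. So every horizon $T$ inside this piece satisfies $U_i\ge cT\log T$.

Let $x$ be the starting point of the piece and $G=\|\nabla f(x)\|$. By (19), $f(x)-f(x_\star)\le1/(2U_i)$ and $G\le1/U_i$. The first jump stays within $V_kG$ of $x$.

Consider a later flow of size $V\le V_k$, from $z$ to $y$. Apply (19) with $u=x$ and use $f(y)-f(x)\ge-G\|y-x\|$:

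$$V^2\|\nabla f(y)\|^2+\big(\|y-x\|-VG\big)^2\le\big(\|z-x\|+VG\big)^2.$$

By Lemma 3, this flow followed by any initial part of a burst of size at most $V$ ends within $2\|z-x\|+3V_kG$ of $x$. By induction on $k$, every prefix of $\mathcal W_k$ consists of at most $k+1$ such stages. Hence

$$\|x_T-x\|\le2^{k+3}V_kG\le8V_k^2G\le8U_i^{-1/2}.$$

Smoothness now gives $f(x_T)-f(x_\star)\le41/U_i\le C/(T\log T)$. Restoring $L$ and $R$ proves Theorem 1. $\square$
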